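\documentclass[10pt,leqno]{amsart}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{amsfonts,amssymb,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\conv}{\operatorname{conv}}
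\newcommand{\SUR}{\operatorname{SUR}}
\newcommand{\dual}[2]{\langle #1 , #2 \rangle}

\begin{document}

\title[Global Optimization for Switched Parabolic Equations]
{Exact Convexification and Polynomial-Time Global Optimization for Switched Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49M41, 90C26, 90C27, 90C60}
\keywords{Binary optimal control, switching point optimization, submodularity, minimum cuts, sum-up rounding, extended formulations}

\begin{abstract}
We consider tracking problems for parabolic equations with one source that is switched on and off. It is shown that the reduced objective is a submodular function of the accumulated on-time. This holds for every linear equation with a self-adjoint positive definite operator and for semilinear heat equations under explicit conditions on the data. For switching on an equidistant time mesh, it follows that the convex envelope of the objective is its average over all shifted sum-up roundings and that an exact global minimizer can be computed in polynomial time, in the linear case by a single minimum cut. For switching points in continuous time with prescribed on-durations, we obtain a convex reformulation without any gap on the extended formulation of Buchheim, Meyer, and Musalatov. For linear equations and free durations, a mesh-independent number of shortest path computations closes all but an arbitrarily small fraction of the gap of their relaxation. Finally, the fully discrete linear problem is shown to be polynomially solvable for two modes, but NP-hard for three modes or for variable time steps.
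\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the global solution of optimal control problems in which the source of a parabolic equation can only be switched on or off. The state equation is
\begin{equation}\label{eq:state}
 y'(t)+Ay(t)+f(y(t))=u(t)\,\psi,\quad t\in(0,T),\qquad y(0)=y_0 .
\end{equation}
Here $A$ is a self-adjoint positive definite operator in a Hilbert space $H$, $f$ is a possibly vanishing nonlinearity, $\psi\in H$ is a given form function, and $u$ takes values in $\{0,1\}$. With the solution $y_u$ of \eqref{eq:state} and a desired state $y_d$, the objective is
\begin{equation}\label{eq:J}
 J(u):=\frac12\int_0^T\|y_u(t)-y_d(t)\|_H^2\,\d t .
\end{equation}
We consider two common ways of restricting the switching. In the first, the switch can only be operated at multiples of a given period $h=T/N$. Identifying step functions with vectors, we obtain the mesh problem
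\begin{equation}\tag{MP}\label{eq:MP}
 \left\{\quad\begin{aligned}
 \min\quad & J(u)\\
 \text{s.t.}\quad & u\in\WW\cap\{0,1\}^N,
 \end{aligned}\right.
\end{equation}
where the polytope $\WW$ models optional bounds on the on-time within arbitrary time windows. In the second, the variables are $n=2m$ switching points from
\[
 \PP:=\{\tau\in\R^n\colon 0\le\tau_1\le\dots\le\tau_n\le T\},
\]
and the control is $u_\tau:=\sum_{i=1}^m\chi_{[\tau_{2i-1},\tau_{2i})}$. This gives the switching point problem
\begin{equation}\tag{SP}\label{eq:SP}
 \left\{\quad\begin{aligned}
 \min\quad & \JJ(\tau):=J(u_\tau)\\
 \text{s.t.}\quad & \tau\in\QQ,
 \end{aligned}\right.
\end{equation}
where $\QQ\subset\PP$ is defined by bounds on the switching points and on their differences. Precise definitions follow in Section~\ref{sec:assus}.

Both problems are non-convex, even for $f=0$. Buchheim, Meyer, and Musalatov \cite{BMM26} study a class of problems containing \eqref{eq:SP} with $\QQ=\PP$. In their experiments, a convergent gradient method usually misses the global minimizer. They describe the convex hull of the switching functions by an extended formulation, intended for use in branch-and-bound, and they question whether switching points are suitable variables for global optimization. Their relaxation convexifies the feasible set and leaves the objective as it is, so it has a gap in general.

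We show that the objective has a combinatorial structure which, for large classes of problems, removes both the gap and the need for branching. Our main result, Theorem~\ref{thm:main}, is the inequality
\begin{equation}\label{eq:main}
 J\big(\max\{U,V\}'\big)+J\big(\min\{U,V\}'\big)\le J(U')+J(V')
\end{equation}
for all Lipschitz functions $U,V$ on $[0,T]$ with slopes in $[0,1]$. In other words, $J$ is submodular in the accumulated on-time. For $f=0$, this holds for all $A$, $\psi$, $y_0$, $y_d$, and $T$. For semilinear heat equations, it holds if $\psi$ is superharmonic and the data satisfy an explicit inequality, which requires neither a short horizon nor a fine mesh. The consequences and complements are as follows.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item The convex envelope of $J$ restricted to $\{0,1\}^N$ is the average of $J$ over all shifted sum-up roundings. Ordinary sum-up rounding of any minimizer of this envelope over $\WW$ solves \eqref{eq:MP} exactly (Theorem~\ref{thm:envelope}).
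\item A global minimizer of \eqref{eq:MP} can be computed by one minimum cut in the linear case and with polynomially many solutions of the state equation in the semilinear case (Theorem~\ref{thm:cut}). After solving the usual relaxation, the network for the cut needs only $O(N)$ nodes (Theorem~\ref{thm:prox}).
\item If $\QQ$ prescribes the lengths of the on-phases, then \eqref{eq:SP} is equivalent to a convex problem in function space, posed in the extended variables of \cite{BMM26} (Theorem~\ref{thm:ext}). Arbitrary time windows and dwell times between the on-phases are allowed. The effort for accuracy $\varepsilon$ is polynomial in $n$ and $1/\varepsilon$ (Corollary~\ref{cor:fptas}).
\item For $\QQ=\PP$, this convexification fails, and we only obtain an approximation scheme. In the linear case, a number of shortest path computations independent of $n$ and $N$ reduces the error to any given fraction of the gap of the convex hull relaxation, up to the mesh error (Theorem~\ref{thm:free}).
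\item After discretization in space and by the implicit Euler method in time, the linear problem with two modes is solvable in polynomial time. With three modes, or with two modes and variable time steps, it is NP-hard (Theorem~\ref{thm:dicho}).
\end{enumerate}

We next relate these results to the literature. Sum-up rounding \cite{SBD12,HS13} converts a relaxed control into a binary one and is optimal in the limit $h\to0$, but in general not for a given $h$. Combinatorial integral approximation \cite{SJK11} and its shortest path variants \cite{BHKM21} solve a surrogate problem that does not involve the state equation. Trust-region methods \cite{LM22} aim at stationary points. Global solutions of linear parabolic problems are computed by the branch-and-bound method of \cite{BGM24,BGM25}, for which no polynomial bound on the effort is available. The polynomial results in \cite{BGM24,Buc24} concern separation and linear optimization over sets of switching patterns. We are not aware of an earlier exact polynomial method for the tracking problem \eqref{eq:MP}.

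The tools that exploit an inequality such as \eqref{eq:main} are known. On a mesh, it says that $J$ is multimodular in the sense of Hajek \cite{Haj85}, who also introduced the extension by shifted rounding. Murota \cite{Mur03,Mur05} identified multimodularity with $L^\natural$-convexity in the partial sums, and quadratic multimodular functions are characterized in \cite[Proposition~2.3]{MM19}. The same sign structure underlies Hubbard's ground states of lattice gases with convex repulsion \cite{Hub78} and the closest vector algorithm for lattices of Voronoi's first kind \cite{MGC14}. Convex extensions by level sets go back to Lorentz \cite{Lor53} and Lov\'asz \cite{Lov83}, see \cite{Bac19} for continuous domains, and the network we use is of the type constructed in \cite{Ish03,AHO04}. Passing to the primitive of the control is Goh's transformation \cite{Goh66}. Our contribution is the proof that parabolic tracking objectives have this structure, the resulting statements (a)--(c), and the results in (d) and (e). We include the short discrete arguments in the form in which we need them.

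The paper is organized as follows. Section~\ref{sec:assus} contains the assumptions. In Section~\ref{sec:sub}, we prove \eqref{eq:main}. Section~\ref{sec:conv} gives the exact convexifications and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:disc} treats the fully discrete problem. Standard facts on the state equation and a counterexample for free durations are collected in the appendix.

\section{Notation, Standing Assumptions, and Feasible Sets}\label{sec:assus}

Norm and inner product of $H$ are denoted by $\|\cdot\|$ and $\dual{\cdot}{\cdot}$, and those of $L^2(0,T)$ by $\|\cdot\|_2$ and $(\cdot,\cdot)$. Pointwise or componentwise maxima and minima are written as $\vee$ and $\wedge$. The set of relaxed controls is
\[
 \UU:=\{u\in L^\infty(0,T)\colon 0\le u\le1\text{ a.e.}\}.
\]
All evolution equations are understood in the mild sense. The following two assumptions are in force in Sections~\ref{sec:assus}--\ref{sec:alg} and in the appendix.

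\begin{assumption}[Data]\label{assu:data}
$H$ is a real Hilbert space and $A$ is self-adjoint in $H$ with spectrum in $(0,\infty)$. Moreover, $T>0$, $\psi\in H\setminus\{0\}$, $y_0\in H$, and $y_d\in L^2(0,T;H)$.
\end{assumption}

\begin{assumption}[Nonlinearity]\label{assu:f}
One of the following holds.
\begin{enumerate}[leftmargin=2.5em]
\item[\textup{(L)}] $f=0$.
\item[\textup{(S)}] $H=L^2(\Omega)$ for a bounded Lipschitz domain $\Omega\subset\R^d$, and $A$ is the negative Dirichlet Laplacian. The functions $\psi$, $y_0$, $y_d$ are bounded, and $f\in C^2(\R)$ is nondecreasing with $f(0)=0$. The form function is nonnegative and superharmonic in the sense that
\[
 0\le e^{-tA}\psi\le\psi\quad\text{for all }t>0,
\]
and $A^{-1}\psi\le\kappa\psi$ for some $\kappa>0$. Finally, with $\gamma:=\|A^{-1}1\|_\infty$, $\varrho:=\|y_0\|_\infty+\gamma\|\psi\|_\infty$, and
\[
 \Lambda:=\max_{|r|\le\varrho}f'(r),\qquad
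 \beta:=\gamma\,\max_{|r|\le\varrho}|f''(r)|\;\sup_{u\in\UU}\|y_u-y_d\|_\infty,
\]
there holds
\begin{equation}\label{eq:cond}
 (1+\beta)(1+\kappa\Lambda)\le2(1-\beta).
\end{equation}
\end{enumerate}
\end{assumption}

By Lemma~\ref{lem:basic} below, the supremum in the definition of $\beta$ is at most $\varrho+\|y_d\|_\infty$. Thus \eqref{eq:cond} can be checked from the data, independently of $T$.

\begin{example}
Take $\Omega=(0,1)^2$, $y_0=0$, any $y_d$ with values in $[0,1]$, $f=\arctan$, and $\psi(x)=10\exp(-2|x-\bar x|^2)$ with $\bar x=(\frac12,\frac12)$. This is the form function used in the experiments of \cite{BMM26}. Since $\Delta\psi=(16|x-\bar x|^2-8)\psi\le0$ in $\Omega$, it is superharmonic. Comparison with $x_1(1-x_1)/2$ gives $\gamma\le1/8$. From $10/e\le\psi\le10$, we obtain $0\le y_u\le5/4$, and we may take $\kappa=e/8$. As $\Lambda=1$ and $|f''|\le2/3$, we have $\beta<1/9$. Hence $(1+\kappa\Lambda)(1+\beta)/(1-\beta)<1.7$, and (S) holds for every $T$.
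\end{example}

In case (S), let $\Omega_T:=(0,T)\times\Omega$. For $0\le a\in L^\infty(\Omega_T)$, we denote by $\Phi(t,s)$ the evolution operator of $\eta'+A\eta+a\eta=0$. By the weak maximum principle and duality,
\begin{equation}\label{eq:maxp}
 0\le\Phi(t,s)v\le e^{-(t-s)A}v,\qquad 0\le\Phi(t,s)^*v\le e^{-(t-s)A}v
\end{equation}
for all $0\le v\in H$ and $s\le t$. The following standard facts are proved in Appendix~\ref{app:state}.

\begin{lemma}\label{lem:basic}
For every $u\in L^\infty(0,T)$, equation \eqref{eq:state} has a unique solution, in case \textup{(S)} within $L^\infty(\Omega_T)$. The objective is twice continuously differentiable on $L^\infty(0,T)$ with
\begin{equation}\label{eq:deriv}
 J'(u)v=\int_0^T\dual{p}{\psi}\,v\,\d t,\qquad
 J''(u)[v_1,v_2]=\int_0^T\dual{\rho\,\eta_1}{\eta_2}\,\d t .
\end{equation}
Here $a:=f'(y_u)$, $\rho:=1-f''(y_u)p$, and
\begin{equation}\label{eq:lin}
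\begin{aligned}
 -p'+Ap+ap&=y_u-y_d,& p(T)&=0,\\
 \eta_i'+A\eta_i+a\eta_i&=v_i\psi,&\eta_i(0)&=0 .
\end{aligned}
\end{equation}
There is a constant $L$ with $|J(u)-J(v)|\le L\|u-v\|_{L^1(0,T)}$ for all $u,v\in\UU$. In case \textup{(S)}, every $u\in\UU$ satisfies $|y_u|\le\varrho$, $0\le a\le\Lambda$, and $|\rho-1|\le\beta$.
\end{lemma}

In particular,
\begin{equation}\label{eq:lip}
 |\JJ(\tau)-\JJ(\sigma)|\le L\sum_{i=1}^n|\tau_i-\sigma_i|\qquad\text{for all }\tau,\sigma\in\PP .
\end{equation}

It remains to specify the feasible sets. Let $h=T/N$ and $t_k=kh$. A vector $u\in\R^N$ is identified with the function equal to $u_k$ on $[t_{k-1},t_k)$, and its partial sums are
\[
 X_k(u):=u_1+\dots+u_k,\qquad k=0,\dots,N .
\]
In \eqref{eq:MP}, $\WW$ is any nonempty polytope of the form
\begin{equation}\label{eq:W}
 \WW=\{u\in\R^N\colon X_l(u)-X_k(u)\le b_{kl}\ \text{ for all }k,l=0,\dots,N\}
\end{equation}
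with $b_{kl}\in\Z\cup\{\infty\}$, $b_{k-1,k}\le1$, and $b_{k,k-1}\le0$. Thus $\WW\subset[0,1]^N$, and equality is allowed. Examples of such constraints are energy budgets, maximum up- and down-times, and fixings of the control.

In \eqref{eq:SP}, we put $\tau_0:=0$ and let $\QQ$ be any nonempty set of the form
\begin{equation}\label{eq:Q}
 \QQ=\{\tau\in\PP\colon\tau_j-\tau_i\ge d_{ij}\ \text{ for all }(i,j)\in\II\}
\end{equation}
with $\II\subset\{0,\dots,n\}^2$ and $d_{ij}\in\R$.

\begin{definition}
The set $\QQ$ \emph{prescribes the on-durations} if there are $w_1,\dots,w_m>0$ such that $\tau_{2i}-\tau_{2i-1}=w_i$ for all $\tau\in\QQ$ and $i=1,\dots,m$.
\end{definition}

\section{Submodularity of the Reduced Objective}\label{sec:sub}

We call two Lipschitz functions $W_1,W_2\colon[0,T]\to\R$ \emph{disjoint} if $W_1,W_2\ge0$ and $W_1W_2\equiv0$. They need not vanish at $t=0$. The key step is to show that $J''(u)[W_1',W_2']\le0$ for such functions. We use the spectral theorem in case (L) and the maximum principle in case (S).

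\subsection{Linear Equations}

In case (L), the bilinear form
\[
 \EE(W_1,W_2):=J''(u)[W_1',W_2']
\]
on Lipschitz functions does not depend on $u$, and
\begin{equation}\label{eq:taylor}
 J(u+W')=J(u)+J'(u)W'+\tfrac12\EE(W,W).
\end{equation}
Let $\mu$ be the spectral measure of $A$ associated with $\psi$. It is a measure on $(0,\infty)$ of total mass $\|\psi\|^2$. For $s,t\in[0,T]$, define
\begin{align*}
 K_\lambda(s,t)&:=\tfrac\lambda2\big(e^{-\lambda|t-s|}+e^{-\lambda(2T-s-t)}\big),& K&:=\int K_\lambda\,\d\mu(\lambda),\\
 \omega_\lambda(t)&:=\tfrac12\big(e^{-\lambda t}+e^{-\lambda(2T-t)}\big),&\omega&:=\int\omega_\lambda\,\d\mu(\lambda).
\end{align*}
The integral operators on $L^2(0,T)$ with kernels $K_\lambda$ and $K$ are denoted by the same symbols. The next lemma shows that $\EE$ is a nonlocal Dirichlet form.

\begin{lemma}\label{lem:dirichlet}
Assume \textup{(L)}. Every Lipschitz function $W$ satisfies
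\begin{equation}\label{eq:dirichlet}
\begin{aligned}
 \EE(W,W)={}&\frac12\int_0^T\!\!\int_0^TK(s,t)\big(W(t)-W(s)\big)^2\,\d s\,\d t\\
 &+\int_0^T\omega(t)\big(W(t)-W(0)\big)^2\,\d t ,
\end{aligned}
\end{equation}
and $\EE(W_1,W_2)\le0$ for disjoint $W_1,W_2$. The operator $K$ is compact and positive semidefinite. If $W(0)=0$, then, with $c_0:=\dual{e^{-TA}\psi}{\psi}>0$,
\begin{equation}\label{eq:split}
 c_0\|W\|_2^2\le\EE(W,W)=\|\psi\|^2\|W\|_2^2-(KW,W).
\end{equation}
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:dirichlet} are unchanged if a constant is added to $W$, so let $W(0)=0$. By the spectral theorem,
\begin{equation}\label{eq:modes}
 \EE(W,W)=\int\|\eta_\lambda\|_2^2\,\d\mu(\lambda),\quad\text{where }\eta_\lambda'+\lambda\eta_\lambda=W',\ \eta_\lambda(0)=0 .
\end{equation}
Integration by parts gives $\eta_\lambda=W-B_\lambda W$ with
\[
 (B_\lambda W)(t):=\lambda\int_0^te^{-\lambda(t-s)}W(s)\,\d s .
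\]
The kernel of $B_\lambda+B_\lambda^*$ is $\lambda e^{-\lambda|t-s|}$, and that of $B_\lambda^*B_\lambda$ is
\[
 \lambda^2\int_{s\vee t}^Te^{-\lambda(2r-s-t)}\,\d r=\tfrac\lambda2\big(e^{-\lambda|t-s|}-e^{-\lambda(2T-s-t)}\big).
\]
Consequently,
\begin{equation}\label{eq:factor}
 (I-B_\lambda)^*(I-B_\lambda)=I-K_\lambda ,
\end{equation}
and the equality in \eqref{eq:split} follows. A direct integration shows that
\begin{equation}\label{eq:rowsum}
 \int_0^TK_\lambda(s,t)\,\d s=1-\omega_\lambda(t).
\end{equation}
Expanding the square in \eqref{eq:dirichlet} and using \eqref{eq:rowsum}, we see that the right-hand sides of \eqref{eq:dirichlet} and \eqref{eq:split} agree. Since $\omega_\lambda\ge e^{-\lambda T}$, the inequality in \eqref{eq:split} follows as well.

Both summands of $K_\lambda$ are positive semidefinite kernels, so $0\le K_\lambda\le I$ by \eqref{eq:factor}. Each $K_\lambda$ is a Hilbert--Schmidt operator depending continuously on $\lambda$, and $\mu$ is finite. Hence $K$ is compact and positive semidefinite. Finally, disjoint functions satisfy
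\[
 \big(W_1(t)-W_1(s)\big)\big(W_2(t)-W_2(s)\big)=-W_1(t)W_2(s)-W_1(s)W_2(t)\le0
\]
for all $s,t$. Polarization of \eqref{eq:dirichlet} thus yields $\EE(W_1,W_2)\le0$.
\end{proof}

\subsection{Semilinear Equations}

\begin{lemma}\label{lem:semi}
Assume \textup{(S)}. Then $J''(u)[W_1',W_2']\le0$ for all $u\in\UU$ and all disjoint $W_1,W_2$.
\end{lemma}

\begin{proof}
Fix the coefficients $a$ and $\rho$ belonging to $u$, and let $\eta_i$ solve \eqref{eq:lin} with $v_i=W_i'$. We have to show that $\int_0^T\dual{\rho\eta_1}{\eta_2}\,\d t\le0$.

\smallskip
\emph{Step 1: Regularization of the form function.}
For fixed $a$ and $\rho$, this integral depends continuously on $\psi\in H$. The function $\psi_\varepsilon:=e^{-\varepsilon A}\psi\ge0$ lies in the domain of $A$ and satisfies $A^{-1}\psi_\varepsilon\le\kappa\psi_\varepsilon$ as well as
\[
 A\psi_\varepsilon=\lim_{r\searrow0}\tfrac1r\,e^{-\varepsilon A}(\psi-e^{-rA}\psi)\ge0 .
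\]
Keeping $a$ and $\rho$ fixed, we may therefore assume that $\psi$ lies in the domain of $A$ and that $A\psi\ge0$. Then
\[
 0\le b(s):=A\psi+a(s)\psi\le(A+\Lambda)\psi .
\]

\smallskip
\emph{Step 2: Transformation of the linearized states.}
The function $\vartheta_i:=W_i\psi-\eta_i$ solves $\vartheta_i'+A\vartheta_i+a\vartheta_i=W_ib$ with $\vartheta_i(0)=W_i(0)\psi$. Hence
\begin{equation}\label{eq:theta}
 \vartheta_i(t)=W_i(0)\Phi(t,0)\psi+\int_0^tW_i(s)\Phi(t,s)b(s)\,\d s\ \ge0 .
\end{equation}
We insert \eqref{eq:theta} into $\dual{\rho\vartheta_1}{\vartheta_2}$ and sort the terms according to which of the two source times is the later one. The product of the two initial terms vanishes because $W_1(0)W_2(0)=0$. The sources of $\vartheta_i$ before time $s$ contribute $\Phi(t,s)\vartheta_i(s)$ at time $t$. Fubini's theorem thus gives
\[
 \int_0^T\dual{\rho\vartheta_1}{\vartheta_2}\,\d t=\int_0^T\dual{\zeta}{W_2\vartheta_1+W_1\vartheta_2}\,\d s,
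\]
where
\[
 \zeta(s):=\int_s^T\Phi(t,s)^*\big[\rho(t)\Phi(t,s)b(s)\big]\,\d t .
\]
Since $\eta_i=W_i\psi-\vartheta_i$ and $W_1W_2\equiv0$, it follows that
\begin{equation}\label{eq:hess}
 \int_0^T\dual{\rho\eta_1}{\eta_2}\,\d t=\int_0^T\dual{\zeta-\rho\psi}{W_2\vartheta_1+W_1\vartheta_2}\,\d s .
\end{equation}

\smallskip
\emph{Step 3: Comparison.}
From \eqref{eq:maxp}, the bound $|\rho-1|\le\beta$, and \eqref{eq:cond}, we obtain
\begin{align*}
 \zeta(s)&\le(1+\beta)\int_0^\infty e^{-2rA}(A+\Lambda)\psi\,\d r
 =\frac{1+\beta}2\,(\psi+\Lambda A^{-1}\psi)\\
 &\le\frac{(1+\beta)(1+\kappa\Lambda)}2\,\psi\le(1-\beta)\psi\le\rho(s)\psi
\end{align*}
almost everywhere. As $W_2\vartheta_1+W_1\vartheta_2\ge0$, the right-hand side of \eqref{eq:hess} is nonpositive.
\end{proof}

\subsection{The Exchange Inequality}

\begin{theorem}\label{thm:main}
Let $U,V\colon[0,T]\to\R$ be Lipschitz functions with $U',V'\in\UU$. Then
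\[
 J\big((U\vee V)'\big)+J\big((U\wedge V)'\big)\le J(U')+J(V').
\]
\end{theorem}

\begin{proof}
Put $W_0:=U\wedge V$, $W_1:=U-W_0$, and $W_2:=V-W_0$. Then $W_1,W_2$ are disjoint and $U\vee V=W_0+W_1+W_2$. For $r,s\in[0,1]$, the control $u_{r,s}:=(W_0+rW_1+sW_2)'$ is a convex combination of the four controls in the assertion, so it lies in $\UU$. The left-hand side minus the right-hand side equals
\[
 \int_0^1\!\!\int_0^1J''(u_{r,s})[W_1',W_2']\,\d r\,\d s ,
\]
which is nonpositive by Lemma~\ref{lem:dirichlet} or Lemma~\ref{lem:semi}, respectively.
\end{proof}

The theorem applies to our two problems because their feasible sets are stable under the exchange of two primitives for their maximum and minimum.

\begin{corollary}\label{cor:mesh}
Let $v,w\in\{0,1\}^N$ and $c\in\Z$. Let $v^\vee$ and $v^\wedge$ be the vectors of increments of $X(v)\vee(X(w)+c)$ and $X(v)\wedge(X(w)+c)$. Then $v^\vee,v^\wedge\in\{0,1\}^N$, $v^\vee+v^\wedge=v+w$, and
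\[
 J(v^\vee)+J(v^\wedge)\le J(v)+J(w).
\]
\end{corollary}

\begin{proof}
Let $U$ and $V$ be the primitives of $v$ and $w$ with $U(0)=0$ and $V(0)=ch$. The difference $U-V$ lies in $h\Z$ at the mesh points and is affine with slope $0$ or $\pm1$ on each cell. It therefore does not change sign inside a cell. Hence, on each cell, one of $(U\vee V)'$ and $(U\wedge V)'$ equals $v$ and the other equals $w$. These two functions are $v^\vee$ and $v^\wedge$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}\label{cor:pulse}
Let $\QQ$ prescribe the on-durations and let $\tau,\sigma\in\QQ$. Then $\tau\vee\sigma$ and $\tau\wedge\sigma$ belong to $\QQ$, and
\[
 \JJ(\tau\vee\sigma)+\JJ(\tau\wedge\sigma)\le\JJ(\tau)+\JJ(\sigma).
\]
\end{corollary}

\begin{proof}
Bounds on components and on their differences are preserved by $\vee$ and $\wedge$. Let $U_\tau(t):=\int_0^tu_\tau\,\d s$ and $S_i:=w_1+\dots+w_i$. For every level $x\in(S_{i-1},S_i]$,
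\[
 U_\tau(t)\ge x\quad\Longleftrightarrow\quad t\ge\tau_{2i}-(S_i-x).
\]
Comparing superlevel sets gives $U_{\tau\wedge\sigma}=U_\tau\vee U_\sigma$ and $U_{\tau\vee\sigma}=U_\tau\wedge U_\sigma$. The claim now follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
In case (L), a fixed additional source can be absorbed into $y_d$, so switching between any two form functions is covered. Moreover, $J(u)$ depends continuously on $\psi$ in the dual of the domain of $A^{1/2}$. By density, Theorem~\ref{thm:main} and its corollaries hold for such $\psi$ as well. This includes the sources $\psi\in H^{-1}(\Omega)$ considered in \cite{BGM25}.
\end{remark}

\section{Exact Convexification}\label{sec:conv}

\subsection{Equidistant Meshes and Sum-Up Rounding}

For $u\in[0,1]^N$ and $\theta\in[0,1)$, define $\SUR_\theta(u)\in\{0,1\}^N$ by
\[
 X_k\big(\SUR_\theta(u)\big)=\lfloor X_k(u)+\theta\rfloor,\qquad k=0,\dots,N .
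\]
The choice $\theta=1/2$ is the usual sum-up rounding \cite{SBD12}. We have $\int_0^1\SUR_\theta(u)\,\d\theta=u$. Since the bounds in \eqref{eq:W} are integers, $\SUR_\theta$ maps $\WW$ into $\WW\cap\{0,1\}^N$. Put
\[
 \widehat J(u):=\int_0^1J\big(\SUR_\theta(u)\big)\,\d\theta .
\]
The integrand is piecewise constant with at most $N+1$ pieces, and $\widehat J=J$ on $\{0,1\}^N$.

\begin{theorem}\label{thm:envelope}
The function $\widehat J$ is the largest convex function on $[0,1]^N$ that agrees with $J$ on $\{0,1\}^N$. Moreover,
\[
 \min_{u\in\WW}\widehat J(u)=\min_{u\in\WW\cap\{0,1\}^N}J(u).
\]
If $\hat u$ solves the convex problem on the left, then $\SUR_\theta(\hat u)$ is a global minimizer of \eqref{eq:MP} for every $\theta\in[0,1)$.
\end{theorem}

\begin{proof}
The value of the largest such function at $u$ is the minimum of $\sum_v\pi_vJ(v)$ over all probability vectors $\pi$ on $\{0,1\}^N$ with mean $u$. Among the minimizers, choose one that minimizes $\sum_v\pi_v\Gamma(v)$, where
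\[
 \Gamma(v):=\sum_{0\le k<l\le N}\big(X_l(v)-X_k(v)\big)^2 .
\]
Let $v,w$ be in the support of $\pi$ and put $D:=X(v)-X(w)$. Suppose that an integer $c$ satisfies $\min_kD_k<c<\max_kD_k$. For the controls in Corollary~\ref{cor:mesh}, expanding the squares gives
\[
 \Gamma(v^\vee)+\Gamma(v^\wedge)-\Gamma(v)-\Gamma(w)
 =-2\sum_k(D_k-c)_+\sum_l(c-D_l)_+<0 .
\]
Moving the weight $\pi_v\wedge\pi_w$ from each of $v,w$ to $v^\vee,v^\wedge$ preserves the mean and does not increase the average of $J$. This contradicts the choice of $\pi$.

Hence $\max_kD_k-\min_kD_k\le1$. Since $D_0=0$, either $D$ or $-D$ is a binary vector. The support of $\pi$ can thus be numbered so that
\[
 X(v^1)\le\dots\le X(v^r)\le X(v^1)+1 .
\]
Divide $[0,1)$ into consecutive half-open intervals of lengths $\pi_{v^1},\dots,\pi_{v^r}$ and set $v(\theta):=v^i$ on the $i$-th one. The function $\theta\mapsto X_k(v(\theta))$ is nondecreasing, right-continuous, and integer-valued. It varies by at most one and has mean $X_k(u)$, so it equals $\lfloor X_k(u)+\theta\rfloor$. Therefore $v(\theta)=\SUR_\theta(u)$, which proves the first assertion.

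For $u\in\WW$, the value $\widehat J(u)$ is an average of values of $J$ at feasible points of \eqref{eq:MP}. Hence the two minima agree. Each vector $\SUR_\theta(\hat u)$ occurs on an interval of positive length, so all of them are optimal.
\end{proof}

The optimality criterion for multimodular functions \cite[Theorem~3.1]{Mur05} now provides a neighborhood for which \eqref{eq:MP} has no spurious local minimizers.

\begin{corollary}
A feasible $u$ solves \eqref{eq:MP} if and only if $J(u)\le J(v)$ for all feasible $v$ such that $X(v)-X(u)$ or $X(u)-X(v)$ is a binary vector.
\end{corollary}

\begin{proof}
Suppose that $J(u^*)<J(u)$ for a feasible $u^*$, and let $\tilde u:=u+(u^*-u)/(3N)$. By convexity, $\widehat J(\tilde u)<J(u)$, so some $v=\SUR_\theta(\tilde u)$ improves on $u$. Since $|X_k(\tilde u)-X_k(u)|\le1/3$, the entries of $X(v)-X(u)$ lie in $\{0,1\}$ if $\theta\ge1/2$ and in $\{-1,0\}$ otherwise. The converse is obvious.
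\end{proof}

\subsection{Switching Points in Continuous Time}

The extended formulation of \cite{BMM26} uses nondecreasing functions $1\ge z_1\ge\dots\ge z_n\ge0$ on $(0,T)$, from which switching points and control are recovered linearly as
\[
 \tau_i=\int_0^T(1-z_i)\,\d t,\qquad u_z:=\sum_{i=1}^m(z_{2i-1}-z_{2i}).
\]
Let $\PP^{\ext}\subset L^2(0,T)^n$ be the set of all such $z$. We use right-continuous representatives, extended by $0$ on $(-\infty,0)$ and by $1$ on $[T,\infty)$, so that each $z_i$ is the distribution function of a probability measure on $[0,T]$. With $z_0:=\chi_{[0,\infty)}$, we model \eqref{eq:Q} by the convex set
\[
 \QQ^{\ext}:=\{z\in\PP^{\ext}\colon z_j(t+d_{ij})\le z_i(t)\ \text{ for all }t\in\R,\ (i,j)\in\II\}.
\]
Every $\tau\in\QQ$ gives the element $z^\tau:=(\chi_{[\tau_i,\infty)})_{i=1}^n$ of $\QQ^{\ext}$. Conversely, for $z\in\QQ^{\ext}$ and $\theta\in(0,1]$, let
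\[
 \tau_i^\theta(z):=\min\{t\in\R\colon z_i(t)\ge\theta\}.
\]
For $(i,j)\in\II$, we have $z_i(\tau_j^\theta-d_{ij})\ge z_j(\tau_j^\theta)\ge\theta$. Thus $\tau^\theta(z)\in\QQ$, and $z$ is the average of $z^{\tau^\theta(z)}$ over $\theta$. This decomposition into level sets is used in \cite{BMM26} to convexify the feasible set. We apply it to the objective as well and define
\[
 \widehat\JJ(z):=\int_0^1\JJ\big(\tau^\theta(z)\big)\,\d\theta .
\]

\begin{theorem}\label{thm:ext}
Let $\QQ$ prescribe the on-durations. Then $\widehat\JJ$ is the largest continuous convex function on $\QQ^{\ext}$ with $\widehat\JJ(z^\tau)=\JJ(\tau)$ for all $\tau\in\QQ$. Moreover,
\[
 \min_{z\in\QQ^{\ext}}\widehat\JJ(z)=\min_{\tau\in\QQ}\JJ(\tau).
\]
If $\hat z$ solves the convex problem on the left, then $\tau^\theta(\hat z)$ is a global minimizer of \eqref{eq:SP} for every $\theta\in(0,1]$.
\end{theorem}

\begin{proof}
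Computing the area between two graphs in two ways gives
\[
 \int_0^1|\tau_i^\theta(z)-\tau_i^\theta(\tilde z)|\,\d\theta=\|z_i-\tilde z_i\|_{L^1(0,T)} .
\]
By \eqref{eq:lip}, $\widehat\JJ$ is therefore Lipschitz continuous in $L^1(0,T)^n$. We claim that
\begin{equation}\label{eq:lorentz}
 \widehat\JJ\Big(\int_\QQ z^\tau\,\d\pi(\tau)\Big)\le\int_\QQ\JJ(\tau)\,\d\pi(\tau)
\end{equation}
for every probability measure $\pi$ on $\QQ$.

First let $\pi$ be the empirical measure of a list $\sigma^1,\dots,\sigma^r\in\QQ$, and let $z$ be the average of the $z^{\sigma^j}$. Replacing two neighbors in the list by $\sigma^j\wedge\sigma^{j+1}$ and $\sigma^j\vee\sigma^{j+1}$ does not change $z$. By Corollary~\ref{cor:pulse}, it keeps the list in $\QQ$ and does not increase the sum of the objective values. After $r$ sweeps through $j=1,\dots,r-1$, every component is sorted. The $j$-th vector then equals $\tau^\theta(z)$ for $\theta\in(\frac{j-1}r,\frac jr]$, which proves \eqref{eq:lorentz} in this case. A general $\pi$ is a weak limit of empirical measures on the compact set $\QQ$. Their marginal distribution functions converge in $L^1(0,T)$, so \eqref{eq:lorentz} follows by continuity.

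Let $\pi_z$ be the distribution of $\tau^\theta(z)$ for uniformly distributed $\theta$. Applying \eqref{eq:lorentz} to $\alpha\pi_z+(1-\alpha)\pi_{\tilde z}$ with $\alpha\in[0,1]$ shows that $\widehat\JJ$ is convex. By Jensen's inequality, every continuous convex function with the same values at the points $z^\tau$ is at most $\widehat\JJ$. The minima agree because $\widehat\JJ(z)$ is an average of values of $\JJ$ on $\QQ$. Hence $\tau^\theta(\hat z)$ is optimal for almost all $\theta$, and for all $\theta\in(0,1]$ by left-continuity in $\theta$.
\end{proof}

\begin{remark}
In case (L), expanding the square gives
\[
 \widehat\JJ(z)=J(u_z)+\frac12\int_0^1\big\|y_{u_{\tau^\theta(z)}}-y_{u_z}\big\|_{L^2(0,T;H)}^2\,\d\theta .
\]
The first term is the objective of the relaxation in \cite{BMM26}. Adding the variance of the states over the level sets removes the gap, and Theorem~\ref{thm:ext} says that it does not destroy convexity. For free durations it does, see Appendix~\ref{app:free}.
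\end{remark}

\section{Global Optimization in Polynomial Time}\label{sec:alg}

In this section, solutions of parabolic equations and their inner products are regarded as exactly available, and we count arithmetic operations. A statement for rational input in the Turing model follows in Section~\ref{sec:disc}.

\subsection{Reduction to a Minimum Cut}

We treat both problems at once by considering nonempty sets $\CC\subset\{0,1\}^N$ that are defined by a list of implications
\begin{equation}\label{eq:impl}
 X_k(u)\ge i\quad\Longrightarrow\quad X_l(u)\ge j
\end{equation}
with $k,l\in\{0,\dots,N\}$ and $i,j\in\Z$. Since $X_0=0$, either side may be identically true or false. The constraint $X_l-X_k\le b_{kl}$ is equivalent to the implications $X_l\ge i\Rightarrow X_k\ge i-b_{kl}$ for $i=0,\dots,N$. So the feasible set of \eqref{eq:MP} is of this type.

\begin{theorem}\label{thm:cut}
A global minimizer of $J$ over $\CC$ can be computed with a number of operations polynomial in $N$ and in the length of the list. In case \textup{(L)}, it suffices to solve three linear parabolic equations and one minimum cut problem in a network with $N(N+1)/2+2$ nodes. In case \textup{(S)}, polynomially many solutions of \eqref{eq:state} suffice.
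\end{theorem}

\begin{proof}
Let $\xi_{k,i}\in\{0,1\}$ indicate whether $X_k\ge i$. Then $\xi_{k,i}=1$ for $i\le0$ and $\xi_{k,i}=0$ for $i>k$, which leaves $N(N+1)/2$ variables, and $X_k=\sum_{i\ge1}\xi_{k,i}$. The binary controls correspond exactly to the solutions of
\[
 \xi_{k,i+1}\le\xi_{k,i},\qquad \xi_{k,i}\le\xi_{k+1,i},\qquad\xi_{k+1,i+1}\le\xi_{k,i},
\]
and \eqref{eq:impl} reads $\xi_{k,i}\le\xi_{l,j}$. The supports of the feasible $\xi$ thus form a family of sets that is closed under union and intersection and is described by explicit implications. By Corollary~\ref{cor:mesh} with $c=0$, the objective is submodular on this family. A submodular function on such a family can be minimized with polynomially many function evaluations and arithmetic operations, see \cite[Section~10.3]{GLS88} and \cite{Sch00}. This settles case (S).

In case (L), let $\varphi_0,\dots,\varphi_N$ be the piecewise linear nodal basis functions of the mesh and put $c_{kl}:=-h^2\EE(\varphi_k,\varphi_l)$. The primitive of $u$ is $h\sum_kX_k\varphi_k$, and $\sum_lc_{kl}=0$ because $\sum_l\varphi_l\equiv1$. So \eqref{eq:taylor} becomes
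\begin{equation}\label{eq:quad}
 J(u)=J(0)+J'(0)u+\frac12\sum_{0\le k<l\le N}c_{kl}\,(X_l-X_k)^2 .
\end{equation}
All coefficients are obtained from the state and the adjoint state for $u=0$ and from the response to the first cell, since the responses to the other cells are its translates in time.

For $l=k+1$ and binary $u$, we have $(X_l-X_k)^2=X_l-X_k$, which is linear in $\xi$. For $l\ge k+2$, the functions $\varphi_k,\varphi_l$ are disjoint, so $c_{kl}\ge0$ by Lemma~\ref{lem:dirichlet}. Counting the pairs $i<j$ of integers in $(X_k,X_l]$, we find
\[
 (X_l-X_k)^2=X_l-X_k+2\sum_{1\le i<j\le N}\xi_{l,j}\,(1-\xi_{k,i}).
\]
Hence $J$ is an affine function of $\xi$ plus terms $c\,\xi(1-\xi')$ with $c\ge0$. Take one node for each variable, a source for the constant $1$, and a sink for the constant $0$. Each such term is an arc from $\xi$ to $\xi'$ of capacity $c$. Up to a constant, each linear term is an arc from the source or to the sink. Each constraint $\xi\le\xi'$ is an arc from $\xi$ to $\xi'$ of infinite capacity. The cuts of finite capacity then correspond to the elements of $\CC$, and their capacities differ from $J$ by a constant.
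\end{proof}

\begin{remark}
In case (L), formula \eqref{eq:quad} also makes the envelope explicit. Under $\SUR_\theta$, the difference $X_l-X_k$ is rounded to one of the two adjacent integers and keeps its mean. So $\widehat J$ arises from \eqref{eq:quad} by replacing each square $x^2$ with $\max_{0\le j<N}\big((2j+1)x-j(j+1)\big)$, which equals $x$ for $l=k+1$. Thus \eqref{eq:MP} has an exact linear programming formulation with $O(N^2)$ variables and $O(N^3)$ constraints.
\end{remark}

\begin{corollary}\label{cor:fptas}
Let $\QQ$ prescribe the on-durations and let all $d_{ij}$ be multiples of $h=T/N$. Then, with effort polynomial in $n$ and $N$, one can compute $\tau\in\QQ$ with
\[
 \JJ(\tau)\le\min_{\QQ}\JJ+Lnh .
\]
In case \textup{(L)}, one minimum cut suffices.
\end{corollary}

\begin{proof}
Rounding all components down to multiples of $h$ maps $\QQ$ into $\QQ_h:=\QQ\cap h\Z^n$. By \eqref{eq:lip}, it is enough to minimize $\JJ$ over $\QQ_h$. The numbers $M_i:=(w_1+\dots+w_i)/h$, $i=0,\dots,m$, are integers. A control $u\in\{0,1\}^N$ consists of possibly adjacent on-phases of lengths $w_1,\dots,w_m$ if and only if $X_N=M_m$ and
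\[
 X_k\ge j\ \Longrightarrow\ X_{k+1}\ge j+1
\]
for all $k<N$ and all $j\in\{1,\dots,M_m\}\setminus\{M_1,\dots,M_m\}$. It then determines $\tau$, since $\tau_{2i}\le kh$ is equivalent to $X_k\ge M_i$ for $0\le k\le N$, false for $k<0$, and true for $k>N$. After substituting $\tau_{2i-1}=\tau_{2i}-w_i$, each constraint in \eqref{eq:Q} reads $\tau_{2j}-\tau_{2i}\ge eh$ with $e\in\Z$. This is equivalent to the implications $\tau_{2j}\le kh\Rightarrow\tau_{2i}\le(k-e)h$ for $k=0,\dots,N$. All conditions are thus of the form \eqref{eq:impl}, and Theorem~\ref{thm:cut} applies.
\end{proof}

If the $d_{ij}$ are multiples of $T/N_0$, then accuracy $\varepsilon$ is reached with some $N\le N_0+LnT/\varepsilon$.

\subsection{A Network of Linear Size}

General proximity theorems for $L^\natural$-convex functions give bounds that grow with the dimension, see \cite{Mur03}. In our setting, the distance between the relaxed and the binary solution is bounded independently of $N$.

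\begin{theorem}\label{thm:prox}
Assume \textup{(L)} and let $\lambda_*$ satisfy $\mu((0,\lambda_*])\ge\frac12\|\psi\|^2$. If $\bar u$ minimizes $J$ over $\WW$ and $u^*$ solves \eqref{eq:MP}, then
\[
 |X_k(u^*)-X_k(\bar u)|\le3+\lambda_*T,\qquad k=0,\dots,N .
\]
Once $\bar u$ is known, the network for \eqref{eq:MP} can therefore be reduced to at most $(6+2\lambda_*T)N+2$ nodes.
\end{theorem}

\begin{proof}
By scaling $\psi$, $y_0$, and $y_d$, we may assume $\|\psi\|=1$. Let $V$ and $V_\theta$ be the primitives of $u^*-\bar u$ and $\SUR_\theta(\bar u)-\bar u$ that vanish at $0$.

\smallskip
\emph{Step 1: Energy estimate.}
We have $\int_0^1V_\theta(t)^2\,\d\theta\le h^2/4$ at the mesh points, and hence for all $t$ by convexity. The optimality of $\bar u$ and $u^*$, together with \eqref{eq:taylor} and \eqref{eq:split}, gives
\[
 \EE(V,V)\le2\big(J(u^*)-J(\bar u)\big)\le2\big(\widehat J(\bar u)-J(\bar u)\big)=\int_0^1\EE(V_\theta,V_\theta)\,\d\theta\le\frac{Th^2}4 .
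\]

\smallskip
\emph{Step 2: Estimate of the nonlocal term.}
Let $R:=\|V\|_\infty$ and let $\eta_\lambda$ be as in \eqref{eq:modes} with $W=V$. By \eqref{eq:factor},
\[
 (K_\lambda V)(t)=(V-\eta_\lambda+B_\lambda^*\eta_\lambda)(t)
 =\lambda\int_0^t\eta_\lambda\,\d s+\lambda\int_t^Te^{-\lambda(s-t)}\eta_\lambda(s)\,\d s ,
\]
so $|K_\lambda V|\le\lambda\sqrt T\,\|\eta_\lambda\|_2$. We use this for $\lambda\le\lambda_*$. For $\lambda>\lambda_*$, we use $|K_\lambda V|\le R$, which follows from \eqref{eq:rowsum}. With \eqref{eq:modes} and Step~1, we arrive at
\begin{equation}\label{eq:KV}
 |KV|\le\tfrac12R+\lambda_*\sqrt{T\,\EE(V,V)}\le\tfrac12(R+\lambda_*Th).
\end{equation}

\smallskip
\emph{Step 3: Variation at the maximum.}
Suppose that $R=\max V>0$; if $R=-\min V>0$, reverse the signs of the variations below. Let $S:=\{k\colon V(t_k)=R\}$ and $\varphi:=\sum_{k\in S}\varphi_k$. Note that $0\notin S$. For $k\in S$ and $l\notin S$, we have
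\begin{align*}
 X_l(u^*)-X_k(u^*)&<X_l(\bar u)-X_k(\bar u)\le b_{kl},\\
 X_k(\bar u)-X_l(\bar u)&<X_k(u^*)-X_l(u^*)\le b_{lk}.
\end{align*}
Hence $u^*-h\varphi'$ is feasible for \eqref{eq:MP}, and $\bar u+\varepsilon\varphi'\in\WW$ for small $\varepsilon>0$. Optimality gives $J'(u^*)\varphi'\le\frac h2\EE(\varphi,\varphi)$ and $J'(\bar u)\varphi'\ge0$. Subtracting and using \eqref{eq:split} and $0\le\varphi\le1$, we get
\[
 (V-KV,\varphi)=\EE(V,\varphi)\le\frac h2\,\EE(\varphi,\varphi)\le\frac h2\int_0^T\varphi\,\d t .
\]
Since $|V'|\le1$, we have $V\ge R-h$ on the support of $\varphi$. With \eqref{eq:KV}, this yields $R-h-\frac12(R+\lambda_*Th)\le\frac h2$, that is, $R\le(3+\lambda_*T)h$.

For each $k$, this bound fixes all but at most $6+2\lambda_*T$ of the variables $\xi_{k,i}$. The fixed ones are merged with the source or the sink.
\end{proof}

\subsection{Switching Points with Free Durations}

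Now let $\QQ=\PP$. The maximum of two primitives may have more kinks than either of them, so Theorem~\ref{thm:cut} does not apply. However, \eqref{eq:split} shows that the nonlocal part of the objective is concave and compact in the primitive. Such a part can be handled by enumerating a net, a familiar device in indefinite quadratic programming \cite{Vav92}. What remains is a shortest path problem of the kind used for rounding in \cite{BHKM21}.

Let $J_{\mathrm{opt}}:=\min_\PP\JJ$, and let $J_{\mathrm{rel}}:=\min\{J(u_z)\colon z\in\PP^{\ext}\}$ be the value of the relaxation from \cite{BMM26}. Put $\CC_n:=\{u_\tau\colon\tau\in\PP\cap h\Z^n\}$. By the decomposition into level sets, minimizing $J$ over $\conv(\CC_n)$ amounts to restricting $z\in\PP^{\ext}$ to step functions on the mesh. In case (L), this is a convex quadratic program with $nN$ variables.

\begin{theorem}\label{thm:free}
Assume \textup{(L)} and let $\delta>0$. There is a number $\nu$, depending only on $\delta$, $A$, $\psi$, and $T$, with the following property. For all $n$, $N$, $y_0$, and $y_d$, this quadratic program and $\nu$ shortest path computations in an acyclic network with $O(nN^2)$ arcs yield $\tau\in\PP$ with
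\[
 \JJ(\tau)-J_{\mathrm{opt}}\le\delta\,(J_{\mathrm{opt}}-J_{\mathrm{rel}})+(1+\delta)Lnh .
\]
\end{theorem}

\begin{proof}
Let $\bar u$ minimize $J$ over $\conv(\CC_n)$. For $u\in\CC_n$, let $V_u$ be the primitive of $u-\bar u$ that vanishes at $0$. Then $\ell(u):=J'(\bar u)(u-\bar u)\ge0$ and
\[
 g(u):=J(u)-J(\bar u)=\ell(u)+\tfrac12\EE(V_u,V_u).
\]
For $\phi\in L^2(0,T)$, define
\[
 g_\phi(u):=g(u)+\tfrac12\big(K(V_u-\phi),V_u-\phi\big)\ \ge g(u).
\]
By \eqref{eq:split},
\[
 g_\phi(u)=\ell(u)+\tfrac12\|\psi\|^2\|V_u\|_2^2-(K\phi,V_u)+\tfrac12(K\phi,\phi).
\]
Up to a constant, this is a sum over the cells of terms that depend only on $X_{k-1}(u)$ and $X_k(u)$. It is therefore minimized over $\CC_n$ by a shortest path in the network whose nodes record $k$, $X_k$, $u_k$, and the number of on-phases begun so far.

Let $u^*$ minimize $g$ over $\CC_n$. We first compute $G:=\min_{\CC_n}g_0$ and put $r:=(2G/c_0)^{1/2}$. From $\ell\ge0$ and \eqref{eq:split}, we obtain
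\[
 g(u^*)\le G\le\frac{\|\psi\|^2}{c_0}\,g(u^*),\qquad\|V_{u^*}\|_2\le r .
\]
Since $K$ is compact, there is a finite set $\NN\subset L^2(0,T)$ such that, for every $V$ with $\|V\|_2\le1$, some $\phi\in\NN$ satisfies $(K(V-\phi),V-\phi)\le\delta c_0^2/\|\psi\|^2$. This set depends only on $\delta$, $A$, $\psi$, and $T$. We minimize $g_{r\phi}$ over $\CC_n$ for every $\phi\in\NN$ and let $u_\tau$ be the result with the smallest value of $J$. Thus $\nu=|\NN|+1$, and
\[
 g(u_\tau)\le\min_{\phi\in\NN}g_{r\phi}(u^*)\le g(u^*)+\frac{r^2\delta c_0^2}{2\|\psi\|^2}\le(1+\delta)\,g(u^*).
\]
This means $\JJ(\tau)\le(1+\delta)J(u^*)-\delta J(\bar u)$. Finally, $J(u^*)\le J_{\mathrm{opt}}+Lnh$ by \eqref{eq:lip}, and $J(\bar u)\ge J_{\mathrm{rel}}$.
\end{proof}

The number $\nu$ obtained in this way is very large, and we do not claim that the scheme is practical as it stands.

\section{Complexity of the Fully Discrete Problem}\label{sec:disc}

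We finally consider a finite element discretization with the implicit Euler method and allow $q$ modes, exactly one of which is active in each time step. The input consists of a symmetric positive definite mass matrix $\mathbf M$, a symmetric positive semidefinite stiffness matrix $\mathbf A$, load vectors $b^0,\dots,b^{q-1}$, step sizes $h_1,\dots,h_N>0$, and vectors $y_0,y_1^d,\dots,y_N^d$, all rational. With $|y|_{\mathbf M}^2:=y^\top\mathbf My$, the problem reads
\begin{equation}\tag{D}\label{eq:D}
 \left\{\quad\begin{aligned}
 \min\quad&\frac12\sum_{k=1}^Nh_k\,|y_k-y_k^d|_{\mathbf M}^2\\
 \text{s.t.}\quad&\mathbf M(y_k-y_{k-1})+h_k\mathbf Ay_k=h_k\,b^{v_k},\\
 &v_k\in\{0,\dots,q-1\},\qquad k=1,\dots,N .
 \end{aligned}\right.
\end{equation}
Let $e_1,\dots,e_N$ be the unit vectors of $\R^N$, let $e_0=e_{N+1}=0$, and put $\delta^k:=e_k-e_{k+1}$ for $k=0,\dots,N$. Then $u=\sum_kX_k(u)\delta^k$ and $\sum_k\delta^k=0$.

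\begin{lemma}\label{lem:euler}
Let $r\in(0,1]$ and let $\eta^k$ solve $\eta_j^k=r\eta_{j-1}^k+\delta_j^k$ with $\eta_0^k=0$. With $\alpha_0:=1$ and $\alpha_k:=1-r$ for $k\ge1$, there holds
\[
 \sum_{j=1}^N\eta_j^k\eta_j^l=-\frac{\alpha_k}{1+r}\big(r^{l-k-1}+r^{2N-k-l}\big),\qquad0\le k<l\le N .
\]
\end{lemma}

\begin{proof}
We have $\eta_j^k=-\alpha_kr^{j-k-1}$ for $j>k$. Moreover, $\eta_j^l=0$ for $j<l$ and $\eta_l^l=1$. The sum therefore equals
\[
 -\alpha_kr^{l-k-1}\Big(1-(1-r)\sum_{i=1}^{N-l}r^{2i-1}\Big)
 =-\alpha_kr^{l-k-1}\,\frac{1+r^{2(N-l)+1}}{1+r}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dicho}
Problem \eqref{eq:D} is
\begin{enumerate}[label=\textup{(\roman*)}]
\item solvable exactly in polynomial time for $q=2$ and equal step sizes,
\item NP-hard for $q=2$ and arbitrary step sizes,
\item NP-hard for $q=3$ and equal step sizes.
\end{enumerate}
\end{theorem}

\begin{proof}
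(i) The objective is a quadratic polynomial in $u=v\in\{0,1\}^N$ whose rational coefficients can be computed in polynomial time. Since $\sum_k\delta^k=0$, it can be written in the form \eqref{eq:quad}, where $-c_{kl}$ is the inner product of the responses to $\delta^k$ and $\delta^l$. In an $\mathbf M$-orthonormal eigenbasis of $\mathbf M^{-1}\mathbf A$, these responses decouple into multiples of the sequences in Lemma~\ref{lem:euler}, with $r=1/(1+h\lambda)$ for the eigenvalue $\lambda\ge0$. Hence $c_{kl}\ge0$. The network from Theorem~\ref{thm:cut} has rational capacities and solves \eqref{eq:D}. The eigenbasis is only used to prove the sign.

\smallskip
(ii) We reduce from \textsc{Partition} \cite{GJ79}. Let $w_1,\dots,w_{N-1}$ be positive integers with sum $W$. Take the scalar data $\mathbf M=1$, $\mathbf A=0$, $b^0=0$, $b^1=1$, $y_0=0$, and $y_k^d=W/2$. Let $h_k=w_k$ for $k<N$ and $h_N=W^3+1$. If a subset of the $w_k$ sums to $W/2$, the optimal value is at most $W^3/8$. Otherwise $|y_N-W/2|\ge1/2$ for every control, and the optimal value is at least $(W^3+1)/8$.

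\smallskip
(iii) We reduce from \textsc{Max-Cut} \cite{GJ79}. Let a graph with vertices $1,\dots,\ell$ be given, where $\ell\ge2$. Put $s_i:=3(\ell i^2+i)$ and $P:=\ell(\ell-1)/2$. The $P$ differences $s_j-s_i$, $i<j$, are distinct, since the residue of $(s_j-s_i)/3=(j-i)(\ell(i+j)+1)$ modulo $\ell$ determines $j-i$, and then $i+j$ is determined as well. Let $N\ge s_\ell+3$ be a multiple of $3$, to be fixed below. For $\xi\in\{0,1\}^\ell$, let $v(\xi)$ be the word $012012\dots012$ of length $N$ in which the block at the positions $s_i+1,s_i+2,s_i+3$ is replaced by $120$ whenever $\xi_i=1$.

Choose $h_k=1$, $\mathbf M=I$, $\mathbf A=\operatorname{diag}(0,0,0,1,2,\dots,P)$, and $y_0=0$. Given a number $C>0$ and maps $g_p\colon\{0,1,2\}\to\mathbb Q$ with $g_p(0)=0$, the load vectors can be chosen so that $y_k=(Cx_k,\eta_k)$. Here $x_k\in\Z^3$ counts how often each mode occurs among $v_1,\dots,v_k$, and
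\[
 \eta_{k,p}=r_p\,\eta_{k-1,p}+g_p(v_k),\qquad r_p:=1/(1+p),\quad p=1,\dots,P .
\]

\smallskip
\emph{Step 1: Encoding the graph.}
Fix $p$ and write $r=r_p$, $a=g_p(1)$, and $b=g_p(2)$. Setting $\xi_i=1$ changes the input of this component by $a\delta^{s_i+1}+b\delta^{s_i+2}$. By Lemma~\ref{lem:euler}, the coefficient of $\xi_i\xi_j$, $i<j$, in $\frac12\sum_k\eta_{k,p}^2$ is
\[
 \zeta_p\,r^{s_j-s_i},\qquad\zeta_p:=-\frac{1-r}{(1+r)r^2}\,(ar+b)(a+br),
\]
up to an error of at most $(|a|+|b|)^2\,4^{-(N-s_\ell-2)}$. Since $r<1$, the linear forms $ar+b$ and $a+br$ are independent. Setting the first equal to $1$, we can give $\zeta_p$ any rational value. The generalized Vandermonde matrix $(r_p^{s_j-s_i})$ is nonsingular. We may thus choose the $\zeta_p$ so that $\sum_p\zeta_pr_p^{s_j-s_i}$ equals $2$ if $\{i,j\}$ is an edge and $0$ otherwise. All these numbers have polynomial encoding length and do not depend on $N$. For a suitable $N$ that is polynomial in $\ell$, the errors sum to at most $1/4$. As the size of the cut defined by $\xi$ is the sum of $\xi_i+\xi_j-2\xi_i\xi_j$ over all edges, the control $v(\xi)$ satisfies
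\begin{equation}\label{eq:maxcut}
 \Big|\frac12\sum_{k=1}^N|\eta_k|^2-\gamma_0-\sum_{i=1}^\ell\gamma_i\xi_i+\operatorname{cut}(\xi)\Big|\le\frac14
\end{equation}
with efficiently computable rational numbers $\gamma_0,\dots,\gamma_\ell$.

\smallskip
\emph{Step 2: Excluding all other controls.}
Let $x_k^0$ and $x_k^1$ be the counts for $v(0,\dots,0)$ and $v(1,\dots,1)$. Writing $[\,\cdot\,]$ for the indicator of a statement, put
\[
 F(v):=\frac12\sum_{k=1}^N\big|x_k-\tfrac12(x_k^0+x_k^1)\big|^2+\sum_{i=1}^\ell[v_{s_i+2}=0].
\]
The vector $x_k^1-x_k^0$ is zero or a difference of two unit vectors. Among the integer vectors with coordinate sum $k$, the $k$-th square is therefore minimal exactly for $x_k\in\{x_k^0,x_k^1\}$. This holds for all $k$ if and only if $v$ agrees with $v(0,\dots,0)$ outside the $\ell$ blocks and each block is $012$, $102$, or $120$. The second sum excludes $102$. So the minimizers of $F$ are exactly the words $v(\xi)$. Since $8F$ is integer-valued, every other word has a value larger by at least $1/8$.

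\smallskip
\emph{Step 3: Conclusion.}
Consider the objective
\[
 C^2F(v)+\frac12\sum_{k=1}^N|\eta_k|^2-\sum_{i=1}^\ell\gamma_i\,[v_{s_i+1}=1].
\]
Every indicator in it is a component of some $x_k-x_{k-1}$. After completing the squares in the $x_k$, it is thus of the form \eqref{eq:D} up to a constant. Choose an integer $C$ of polynomial encoding length such that $C^2/8$ exceeds the oscillation of the last two sums over all words. Then every minimizer is a word $v(\xi)$, and $\xi$ defines a maximum cut by \eqref{eq:maxcut}.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, neither the equidistant mesh nor the restriction to two modes can therefore be dropped from (i). The matrices are part of the input in (ii) and (iii); we do not claim these statements for one fixed differential operator.

\appendix

\section{The state equation and the derivatives of the objective}\label{app:state}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
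In case (L), the state is an affine function of $u$ and the formulas follow directly. Assume (S). The solution operator $G$ of the heat equation with zero initial value is a bounded Volterra operator on $L^\infty(\Omega_T)$, and \eqref{eq:state} reads
\begin{equation}\label{eq:mild}
 y+Gf(y)=e^{-\,\cdot\,A}y_0+G(u\psi).
\end{equation}
The contraction principle gives a unique bounded solution on a short time interval. It solves a linear equation with the bounded potential $f(y)/y\ge0$. By \eqref{eq:maxp},
\[
 |y|\le\|y_0\|_\infty+\|u\|_\infty\|\psi\|_\infty\int_0^\infty e^{-tA}1\,\d t\le\|y_0\|_\infty+\gamma\|u\|_\infty\|\psi\|_\infty .
\]
Hence the solution extends to $[0,T]$, and $|y_u|\le\varrho$ for $u\in\UU$.

The left-hand side of \eqref{eq:mild} is twice continuously differentiable on $L^\infty(\Omega_T)$. Its derivative $I+Ga$ is invertible, since $\|(Ga)^j\|\le(T\|a\|_\infty)^j/j!$. By the implicit function theorem, $u\mapsto y_u$ is twice continuously differentiable. Its first derivative in direction $v_i$ is $\eta_i$, and its second derivative solves the linearized equation with right-hand side $-f''(y_u)\eta_1\eta_2$. Inserting this into the derivatives of \eqref{eq:J} and using
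\[
 p(s)=\int_s^T\Phi(t,s)^*\big(y_u(t)-y_d(t)\big)\,\d t
\]
gives \eqref{eq:deriv}. By \eqref{eq:maxp}, we have $|p|\le\gamma\|y_u-y_d\|_\infty$, so $|\rho-1|\le\beta$ for $u\in\UU$.

In both cases, $\|p(s)\|\le\|y_u-y_d\|_{L^1(0,T;H)}$ is bounded uniformly in $s$ and $u\in\UU$. The Lipschitz estimate therefore follows from \eqref{eq:deriv}.
\end{proof}

\section{Failure of the convexification for free durations}\label{app:free}

Assume (L) and let $n=4$ and $\QQ=\PP$. Choose $0<s_1<s_1+\varepsilon<s_2<s_3<s_3+\varepsilon<s_4<T$ and put
\[
 \tau:=(s_1,s_2,s_3+\varepsilon,s_4),\qquad\sigma:=(s_1+\varepsilon,s_2,s_3,s_4).
\]
With $v_1:=\chi_{[s_1,s_1+\varepsilon)}$ and $v_2:=\chi_{[s_3,s_3+\varepsilon)}$, the controls $u_\tau$, $u_\sigma$, and $u_{\tau\wedge\sigma}$ arise from $u_{\tau\vee\sigma}$ by adding $v_1$, $v_2$, and $v_1+v_2$, respectively. The level sets of $\frac12(z^\tau+z^\sigma)$ are $\tau\wedge\sigma$ and $\tau\vee\sigma$, each with weight $1/2$. Therefore
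\[
 2\,\widehat\JJ\big(\tfrac12(z^\tau+z^\sigma)\big)-\widehat\JJ(z^\tau)-\widehat\JJ(z^\sigma)
 =J''(0)[v_1,v_2]=\int(\eta_{1,\lambda},\eta_{2,\lambda})\,\d\mu(\lambda),
\]
where $\eta_{i,\lambda}(t)=\int_0^te^{-\lambda(t-s)}v_i(s)\,\d s$. Both functions are nonnegative, and they are positive on $(s_3,T]$. The right-hand side is thus positive, so $\widehat\JJ$ is not convex on $\PP^{\ext}$, whatever the data. The hypothesis on $\QQ$ in Theorem~\ref{thm:ext} cannot be omitted.

\end{document}
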